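# EM Can Take Exponential Time in Gaussian Latent Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations the Expectation-Maximization (EM) algorithm needs to learn a latent Gaussian tree model with $n$ leaves and known topology. For one latent node, Dagan, Daskalakis and Kandiros proved that $\mathrm{poly}(n)\log(1/\epsilon)$ iterations suffice when the true and initial correlations are bounded away from $0$ and $1$. We show that this guarantee cannot be extended to general trees. We construct trees in which every true edge correlation is $1/2$ and on which EM, started with the same small constant on every edge, stays far from the truth for $2^{n^{c}}$ iterations. This holds for population EM, and for sample EM with polynomially many or more samples. The proof rests on a rescaling effect of the M-step, which drives the iterates exponentially close to the boundary of the parameter space.

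## 1 Introduction

The EM algorithm [DLR77] is a standard way of fitting models with latent variables. It never decreases the likelihood, but this says little about where it goes or how fast. Global guarantees are available for particular families, such as balanced mixtures of two Gaussians [XHM16, DTZ17].

Latent Gaussian tree models are a natural test case with many latent variables; see [Zwi17] for a survey. Dagan, Daskalakis and Kandiros [DDK22] proved two results about them. First, on every tree, the true model is the only stationary point of the population likelihood whose edge correlations all lie in $(0,1)$. Second, suppose that there is one latent node and that all true and initial correlations lie in $[\alpha,1-\beta]$. Then EM with polynomially many samples reaches accuracy $\epsilon$ in $C(\alpha,\beta)\,n^{O(1)}\log(1/\epsilon)$ iterations.

Negative results for EM mostly concern mixtures. Their likelihood can have bad local maxima [JZB+16], and singular models slow EM down polynomially [DHK+20]. Gradient variants of EM can stall for a time exponential in the dimension [XFD24, ZZX+26]. Closest to our work, Balanov and Bendory [BB26] give a well-specified mixture with no bad local maximum in which the local escape time from a saddle is exponential in the squared separation. These exponential bounds come from the Gaussian tails of distant components. A tree model with moderate correlations contains no such small quantity, and we know of no earlier superpolynomial lower bound for EM on such models.

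> **Main Question:** *Suppose that all true and initial edge correlations of a latent Gaussian tree model are bounded away from $0$ and $1$. Does EM approach the true model in polynomially many iterations, as it does with one latent node?*

The answer is no (the formal statement is Theorem 1).

**Informal Theorem 1.** *There are trees with $n$ leaves and all true edge correlations equal to $1/2$ on which EM, started with the correct variances and the same small constant correlation on every edge, has constant error for $2^{n^{c}}$ iterations. This holds for both parameter error and KL divergence, and for both population EM and sample EM.*

Thus the second result of [DDK22] fails on general trees, even with unlimited samples and even if the exponent of $n$ may depend on $\alpha$ and $\beta$. The instances are otherwise easy. The first result of [DDK22] applies to them. Moreover, each edge correlation is determined by correlations between leaves at bounded distance, so the method of moments learns all of them from $O(\epsilon^{-2}\log n)$ samples.

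Our theorem concerns the algorithm of [DDK22], whose M-step re-estimates the latent variances. The constant $c$ is small, and the trees have nodes of large degree. We leave open the case of bounded degree.

**Proof Ideas.** Call $q=\rho^2/(1-\rho^2)$ the *stiffness* of an edge with correlation $\rho$. EM reduces a large stiffness slowly. This is the higher-order saddle behavior found in [DDK22], and it is familiar from Heywood cases in factor analysis [ZYJ08]. The difficulty is to make EM create an exponentially large stiffness by itself.

A cluster of latent nodes joined by stiff edges acts as one latent variable. The M-step rescales this variable, as in parameter-expanded EM [LRW98], but hardly changes the conditional variances inside the cluster. We show that if the imputed variable turns through an angle $\varphi$ between two iterations, then its standard deviation grows by a factor of about $1/\cos\varphi$. Every stiffness in the cluster is then multiplied by about $1/\cos^2\varphi$.

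Our tree forces many sharp turns. It has $K$ long legs, each ending in a large group of leaves. The first update makes all the legs stiff. The resulting cluster is a single factor fitted to $K$ almost independent groups, and it settles on the largest group. EM then waits until the edge leading to that group has lost most of its stiffness. At that point the cluster turns to the remaining groups, through almost a right angle in two iterations. This more than triples the remaining stiffnesses, and the process repeats.

The plan of visiting saddles with geometrically growing escape times follows the lower bound of Du et al. [DJL+17] for gradient descent; see also [Vat11] for $k$-means. In [DJL+17] the objective is designed for this purpose, whereas we can choose only the shape of the tree. Our main technical task is to show that errors do not accumulate during an exponentially long wait.

## 2 EM on latent tree models

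### 2.1 Definitions and properties of the model

Let $T$ be a tree with $n$ observed leaves, whose internal nodes are latent and have degree at least $3$. A model $\mu$ on $T$ is a centered Gaussian distribution specified by a variance at each node and a correlation $\rho_e\in[0,1)$ on each edge. The correlation of two nodes is the product of the $\rho_e$ along the path between them. We write $\mu_x$ for the marginal on the leaves. For an edge with correlation $\rho$, put
$$d=1-\rho^2,\qquad q=\rho^2/d,\qquad f(\rho)=\rho/d .$$
We treat random variables as vectors, with $\langle a,b\rangle=\mathbb E[ab]$ and $\hat a=a/\|a\|$. Error terms in vector equations are measured in this norm.

### 2.2 The EM update

EM depends on the data only through their second-moment matrix $S$. For population EM this is the true leaf covariance $\Sigma^*$. For sample EM it is the empirical matrix.

Let $x$ have second-moment matrix $S$. Put $z_i=x_i$ at the leaves, and draw the latent $z_v$ from the current model conditioned on $x$. The M-step has a unique maximizer, which matches the second moments of $z$ on every node and edge [DDK22, Section 3.2]. So the next iterate has standard deviations $r_v=\|z_v\|$ and correlations
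$$\rho'_{vw}=\langle\hat z_v,\hat z_w\rangle .$$
Rescaling a variable does not affect these correlations. Before each update we therefore rescale all variables, including the data, so that the current model has unit variances.

We compute $z$ by Gaussian belief propagation. Root $T$ at any latent node. As a function of the value $s$ of a latent node $v$, the likelihood of the leaves below $v$ is proportional to $\exp(H_vs-u_vs^2/2)$. The pair $(H_v,u_v)$ is the sum of the *messages* from the children of $v$. A leaf $i$ sends $(f(\rho)x_i,\;q)$, and a latent child $w$ sends
$$(\lambda_wH_w,\;\rho\lambda_wu_w),\qquad \lambda_w=\frac{\rho}{1+du_w}.$$
Here $\rho,d,q$ belong to the edge carrying the message. We call the two entries the *field* and the *precision*. They satisfy
$$\|\lambda_wH_w\|\le\min\{1,(1+q)/u_w\}\,\|H_w\|,\qquad \rho\lambda_wu_w\le\min\{u_w,q\}. \tag{1}$$
If $p$ is the parent of $v$ and the $\xi_v$ are fresh independent standard Gaussians, then
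$$z_{\rm root}=\frac{H_{\rm root}}{1+u_{\rm root}}+\frac{\xi_{\rm root}}{\sqrt{1+u_{\rm root}}},\qquad z_v=\frac{\rho z_p+dH_v}{1+du_v}+\sqrt{\frac d{1+du_v}}\;\xi_v. \tag{2}$$
All coefficients are nonnegative. Hence the new correlations are nonnegative whenever $S$ has nonnegative entries.

**Lemma 1.** *For an edge from $p$ to a latent child $v$, let $h=\langle H_v,\hat z_p\rangle$ and $V=\|H_v\|^2-h^2$. The new stiffness of the edge is*
$$q'=\frac{(\rho r_p+dh)^2}{d+d^2(u_v+V)}.$$

*Proof.* By (2), the component of $(1+du_v)z_v$ along $\hat z_p$ is $\rho r_p+dh$. The orthogonal component has squared norm $d^2V+d(1+du_v)$. ∎

The next lemma says that a set of nodes joined by stiff edges behaves like one node. It is proved in Appendix A.1.

**Lemma 2.** *Let $C$ be a connected set of latent nodes with $D=\sum_{e\subset C}d_e\le1/2$. For $v\in C$, let $(H^v,u^v)$ be the sum of the messages from its neighbors outside $C$. Put $H=\sum_vH^v$ and $u=\sum_vu^v$. Then the conditional means $m_v$ and covariances $\Gamma_{vw}$ on $C$ satisfy*
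$$\Big|\Gamma_{vw}-\frac1{1+u}\Big|\le6D,\qquad \Big\|m_v-\frac H{1+u}\Big\|\le6D\sum_{w\in C}\|H^w\| .$$

## 3 An exponential lower bound

**Theorem 1.** *There is $\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$, there are $c>0$ and infinitely many trees with the following property. Let $n$ be the number of leaves, and let $\mu^*$ have unit variances and $\rho_e^*=1/2$ on every edge. Suppose that*

- *the data satisfy $|S_{ij}-\Sigma^*_{ij}|\le n^{-8}$ for all $i,j$;*
- *the initial model has unit variances and $|\rho^0_e-\alpha|\le(\log n)^{-3}$ on every edge.*

*Then, for every $t\le2^{n^c}$, the $t$-th EM iterate satisfies*
$$\max_e|\rho_e^t-\rho_e^*|\ge0.49\qquad\text{and}\qquad \mathrm{KL}(\mu_x^*\,\|\,\mu_x^t)\ge0.03 .$$

Population EM satisfies the condition on the data. By Bernstein's inequality, sample EM satisfies it with probability $1-e^{-\Omega(n)}$ for any sample size of at least $n^{17}$.

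We define the tree in Section 3.1 and analyze a single update in Section 3.2. The run of EM then splits into stages. Sections 3.3–3.5 treat the three phases of a stage, and Section 3.6 combines them.

### 3.1 The tree

Put $\delta=\alpha^{1/3}$, $b=\lceil\delta^{-4}\rceil$ and $B=\lceil\delta^{-5}\rceil$. Let $K$ be a large power of $4$ and $A$ a large absolute integer constant. Set
$$L=2\log_2K,\qquad \gamma=4^{-L}=K^{-4},\qquad N=K^A,\qquad M=\big\lceil\log_2\big(N^5(2/\alpha)^L\big)\big\rceil .$$
The tree has a latent center $o$, with the following parts attached.

- **Legs.** For $j=1,\dots,K$, a path of $L$ edges joins $o$ to a latent node $w_j$, called a *head*. The last edge of this path is the *head edge* $e_j$. Each interior node of the path has one *side leaf*. The head $w_j$ has $N_j=(2-j/K)N$ leaves.
- **Amplifiers.** Two complete $b$-ary trees of latent nodes, of height $M$, have their roots $o_1,o_2$ joined to $o$. Each root has $N$ leaves attached, and every other amplifier node has $B$ leaves attached.

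Then $n=K^{O_\alpha(1)}$. The *core* consists of $o$ and the interior nodes of the legs. A *core edge* has both ends in the core.

**Asymptotic notation.** We take $\alpha$ small, fix it, and let $K\to\infty$. Implied constants are absolute unless marked with $\alpha$. The notation $\tilde O$ also hides a factor $K^{O(1)}$ whose exponent does not depend on $A$. We choose $A$ so large that each of the finitely many such factors below is at most $N^{1/100}$. The symbol $\varepsilon$ stands for any quantity of size $\tilde O(N^{-1/5})$, so we may assume $\varepsilon=o(\gamma^2)$.

**The data.** Let $y_v$ be the true variables, so that $\langle y_v,y_w\rangle=2^{-\mathrm{dist}(v,w)}$. Write $Y_j=y_{w_j}$. Distinct $Y_j$ have inner product $\gamma$. Every entry of $\Sigma^*$ is at least $n^{-2}/16$, so $S$ has positive entries.

We realize the data as $x=S^{1/2}(\Sigma^*)^{-1/2}y_{\rm leaves}$. The operator norm inequality $\|S^{1/2}-(\Sigma^*)^{1/2}\|\le\|S-\Sigma^*\|^{1/2}$ gives $\|x_i-y_i\|\le n^{-7/2}$. After the first update, rescaling replaces $x_i$ by $\hat x_i$. Thus $\|x_i-y_i\|\le n^{-3}$ throughout. If $I$ is the set of leaves attached to $v$ and the coefficients $c_i$ are bounded, it follows that
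$$\sum_{i\in I}c_ix_i=\frac12\Big(\sum_{i\in I}c_i\Big)y_v+O\big(\sqrt{|I|}\big). \tag{3}$$

### 3.2 Regular iterates

Throughout, $1\le k\le\sqrt K+1$. The *cluster* $C_k$ consists of the core and the heads $w_k,\dots,w_K$. The other latent nodes are *anchored*. Edges not contained in $C_k$ are *outer*.

**Definition 1.** An iterate $\mu^t$ with $t\ge1$ is *$k$-regular* if the following hold.

- **(R1)** Every leaf edge at an anchored node has $\rho\in[0.4,0.6]$.
- **(R2)** Edges inside $C_k$ have $q\ge N^{5/4}$. The edges $e_j$ with $j<k$ have $q\le N^{2/3}$. All other edges have $\rho\le0.9$.
- **(R3)** There is a unit vector $Z$, called the *direction*, such that the numbers $s_j=\langle Z,Y_j\rangle$ satisfy $s_k\ge\dots\ge s_K\ge\gamma$. For $j\ge k$, every leaf edge at $w_j$ has correlation within a factor $1\pm N^{-1/5}$ of $s_j/2$.

The amplifiers serve only to make the legs stiff in the first update. This is the next lemma, proved in Appendix A.2.

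**Lemma 3.** *The iterate $\mu^1$ is $1$-regular. For some $Q_1\in[N^3,K^{O_\alpha(1)}]$, its head edges have stiffness in $[Q_1,4.5\,Q_1]$ and its core edges have stiffness at least $2KQ_1$.*

For an iterate satisfying (R3) and $j\ge k$, define
$$a_j=\frac12\sum_{i\text{ leaf of }w_j}f(\rho_i)=(1+\varepsilon)\frac{N_j}2f(s_j/2),\qquad W=\sum_{j\ge k}a_jY_j. \tag{4}$$
Since $N_{j+1}/N_j\le1-1/(2K)$, we have $N\ge a_k\ge\dots\ge a_K\ge N\gamma/5$. By (3), the leaves of $w_j$ together send the message
$$\big(a_jY_j+O(\sqrt N),\;(1+\varepsilon)a_js_j\big). \tag{5}$$

The *collapsed tree* is obtained by merging $C_k$ into one node $\star$. Its parameters are the outer correlations. Let $F$ be its EM map, and let $r=\|z_\star\|$ be the factor by which its M-step rescales $\star$.

**Lemma 4.** *Update a $k$-regular iterate with direction $Z$. Put $Z'=\hat W$ and $\theta=N/\min_{e\subset C_k}q_e\le N^{-1/4}$. Then:*

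1. *The new iterate satisfies (R1), satisfies (R3) with direction $Z'$, and has $\rho\le0.9$ on every outer edge.*
2. *$r\langle Z,Z'\rangle=1+\varepsilon$. In particular, $1-\varepsilon\le r\le2/\gamma$.*
3. *For each edge $e\subset C_k$, with either orientation, the quantity $V_e$ of Lemma 1 is $\tilde O(N^2)$, and*
$$q_e'=(1+\tilde O(\theta))\,\frac{r^2q_e}{1+V_e/q_e}.$$
4. *The outer correlations satisfy $\|\rho'-F(\rho)\|_\infty=\tilde O(\theta)$.*

*Proof.* Root the tree at $o$.

*Upward messages.* Let $v$ be anchored, with $B_v\ge B$ leaves. By (R1), $u_v\ge B_v/6$, and these leaves contribute at most $B_v$ to $\|H_v\|$. The node $v$ has at most $b$ latent children, joined to it by edges with $1+q\le6$. Since $b/B=O(\delta)$, induction from the bottom using (1) gives $\|H_v\|/u_v\le7$. The latent children therefore contribute $O(b)$ to both $H_v$ and $u_v$. By (3),
$$H_v/u_v=\kappa_v\,(y_v+O(\delta)),\qquad \kappa_v=\Theta(1).$$

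*The cluster.* By (1) and (R2), the messages entering $C_k$ from anchored nodes and side leaves have total field and precision $\tilde O(N^{2/3})$. Also $\|W\|\ge\langle W,Z\rangle\ge N\gamma^2/5$. In the notation of Lemma 2, (5) now gives
$$H=W+\tilde O(N^{2/3}),\qquad 1+u=(1+\varepsilon)\langle W,Z\rangle,\qquad \sum_v(\|H^v\|+u^v)=O(KN).$$
Since $r^2=\|H\|^2/(1+u)^2+1/(1+u)$, we get $r=(1+\varepsilon)\|W\|/\langle W,Z\rangle$. As $\langle Z,Z'\rangle\ge\gamma$, this proves part 2.

We have $D=\tilde O(\theta/N)$, so Lemma 2 shows that every $v\in C_k$ satisfies
$$r_v=(1+\tilde O(\theta))\,r,\qquad \hat z_v=Z'+\tilde O(N^{-1/4}). \tag{6}$$
For any choice of root in $C_k$, all fields and precisions at nodes of $C_k$ are $O(KN)$ by (1). Part 3 now follows from Lemma 1.

*Downward pass.* For an anchored node $v$ with parent $p$, (2) gives
$$z_v-\frac{H_v}{u_v}=\frac{\rho z_p-H_v/u_v}{1+du_v}+O(u_v^{-1/2}).$$
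If $p\in C_k$, then $v$ has at least $N$ leaves, so $du_v=\Omega(N^{1/3})$, while $\|z_p\|=\tilde O(1)$. Otherwise $du_v=\Omega(B)$, and $\|z_p\|\le8$ by induction. In both cases $r_v=\Theta(1)$ and $\hat z_v=y_v+O(\delta)$.

Consequently, edges disjoint from $C_k$ receive correlation $1/2+O(\delta)$. An edge from $p\in C_k$ to $v\notin C_k$ receives $\langle Z',y_v\rangle+O(\delta)$, where $\langle Z',y_v\rangle=\frac12\langle Z',y_p\rangle\le\frac12$. By (6), a leaf edge at $w_j$ with $j\ge k$ receives $s_j'/2+\tilde O(N^{-1/4})$, where
$$s_j'=\langle Z',Y_j\rangle=\frac{(1-\gamma)a_j+\gamma\sum_{l\ge k}a_l}{\|W\|}. \tag{7}$$
These numbers are nonincreasing in $j$ and at least $\gamma$. This proves part 1.

Finally, by (2), each $z_v$ outside $C_k$ is a multiple, at most $1$, of one cluster variable, plus a remainder. The remainder is the same in the collapsed tree and does not involve the noise of the cluster. By Lemma 2, all second moments therefore differ by $\tilde O(\theta)$ between the two trees. All the $r_v$ are $\Omega(1)$, so part 4 follows. ∎

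### 3.3 The cluster settles on one head

**Definition 2.** An iterate is *$k$-settled* if it meets all conditions of $k$-regularity except possibly the lower bound on $q_{e_k}$, all its outer correlations are at most $0.9$, and $s_k\ge1-\gamma$ and $s_{k+1}\le6\gamma$.

At such an iterate, $a_k=\Theta(N)$ and $a_j=\Theta(N\gamma)$ for $j>k$.

**Lemma 5.** *An iterate produced by at least $K^2-K$ consecutive updates of $k$-regular iterates is $k$-settled.*

*Proof.* Let $\omega=a_{k+1}/a_k\le1$. By (7), $s'_{k+1}/s'_k\le\omega+\gamma(1+K\omega)$. By (4),
$$\omega'\le(1+\varepsilon)\Big(1-\frac1{2K}\Big)\big(\omega+\gamma+K\gamma\omega\big)\,\frac{1-(s'_k)^2/4}{1-(s'_{k+1})^2/4}.$$
The last factor is at most $1$, so $\omega'\le(1-\frac1{4K})\omega+\gamma$. Thus $\omega\le5K\gamma$ from step $K^2/2$ onward.

From then on $Z'=Y_k+o(1)$, so the last factor is $3/4+o(1)$ and $\omega'\le0.76(\omega+\gamma)$. After $K$ more steps we have $\omega\le4\gamma$, and this bound persists. It gives $s'_{k+1}\le6\gamma$ and $Z'=Y_k+O(K\gamma)$. Hence $s'_k=1-O(K^2\gamma^2)\ge1-\gamma$. The conditions on the outer edges come from Lemma 4. ∎

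In Lemma 5, the lower bounds on the stiffnesses of the last iterate inside $C_k$, other than $q_{e_k}$, are part of the hypothesis. We check them whenever we apply the lemma.

Next we estimate the quantities $V_e$, which are the rates at which the edges lose stiffness. Put $V_*=KN^2\gamma^2$.

**Lemma 6.** *At a $k$-settled iterate, root the tree at $w_k$. Then $\hat z_{w_k}=Y_k+o(1)$ and $r_{w_k}=O(1)$. The edge $e_k$ has $V=\Theta(V_*)$ and $h^2=o(V)$. Every core edge has $V=O(V_*)$, and every $e_j$ with $j>k$ has $V=O(V_*/K)$.*

*Proof.* The bounds in the proof of Lemma 4 on messages entering $C_k$ do not involve $e_k$. Crossing an edge of $C_{k+1}$ multiplies a field by $1-\tilde O(N^{-1/4})$. Thus, for $v\in C_{k+1}$,
$$H_v=\sum_{w_j\text{ at or below }v,\ j>k}a_jY_j+\tilde O(N^{3/4}).$$
The $Y_j$ are almost orthonormal, so this gives the upper bounds on $V$.

At the child $v$ of $w_k$ in the core, the sum has $\Theta(K)$ terms. Hence $\|H_v\|^2=\Theta(V_*)$ and $\langle\hat H_v,Y_k\rangle=o(1)$. The root has field $a_kY_k+o(N)$ and precision between $\Omega(N)$ and $O(KN)$. The remaining claims follow from (2). ∎

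### 3.4 Errors do not accumulate during the wait

Lemma 4 allows the cluster to shrink by a factor $1-\varepsilon$ in each update. Over exponentially many updates, this could cancel everything gained earlier. We rule this out using the following lemma, proved in Appendix A.3.

Let $\mathcal B_k$ be the box of outer correlations defined by these constraints:

- leaf edges at anchored nodes lie in $[0.4,0.6]$;
- leaf edges at $w_k$ lie in $[\frac12-\gamma,\frac12+\gamma]$;
- leaf edges at $w_j$ with $j>k$ lie in $[0,10\gamma]$;
- all other outer edges lie in $[0,0.9]$.

The outer correlations of every $k$-settled iterate lie in $\mathcal B_k$.

**Lemma 7.** *On $\mathcal B_k$, with the maximum norm, $F$ is $0.8$-Lipschitz and $\log r$ is $O(K)$-Lipschitz. Moreover, $F$ has a fixed point $\rho^\circ\in\mathcal B_k$, and $r(\rho^\circ)=1$.*

**Lemma 8.** *Suppose that the iterates at times $t_1-K^2,\dots,t_1$ are $k$-regular, with all stiffnesses inside $C_k$ at least $N^2$. Let $Q=q_{e_k}^{t_1}\le\exp(K^3)$. Suppose that at time $t_1$ the edges $e_j$ with $j>k$ have stiffness at least $Q/6$, and the core edges have stiffness at least $KQ/6$.*

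*Then there is a first time $t_2>t_1$ at which $q_{e_k}<N^{5/4}$, and:*

1. *The iterates at times $t_1,\dots,t_2$ are $k$-settled.*
2. *$t_2-t_1\ge Q/(4N^2)$ and $q_{e_k}^{t_2}\ge\sqrt N/4$.*
3. *Every other edge of $C_k$ satisfies $q_e^{t_2}=(1+O(1/K))\,q_e^{t_1}$.*

*Proof.* Root the tree at $w_k$, and write $q^t,V^t$ for the quantities of $e_k$. Provisionally, let $t_2\le\infty$ be the first time after $t_1$ at which either $q^t\notin[N^{5/4},2Q]$ or another edge of $C_k$ has lost half of its stiffness. Before $t_2$, the iterates are regular and settled by Lemmas 4 and 5, and $\theta_t=O(N/q^t)$.

By Lemma 4, for these times we may write
$$q_e^{t+1}=\frac{\Lambda_e^t\,q_e^t}{1+V_e^t/q_e^t},\qquad \log\Lambda_e^t=2\log r^t+\tilde O(\theta_t),\qquad \Lambda_e^t\ge\tfrac12. \tag{8}$$
Since $V^t\le N^2$ and $q^t\ge N^{5/4}$, it follows that $q^{t+1}\ge\sqrt N/4$.

*Bounding the total error.* Fix a finite $\tau$ with $t_1<\tau\le t_2$, and let $E=\sum_{t_1\le t<\tau}\theta_t$. By Lemmas 4 and 7, the distance $\Delta_t=\|\rho^t-\rho^\circ\|_\infty$ on the outer edges satisfies
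$$\Delta_{t+1}\le0.8\,\Delta_t+\tilde O(\theta_t).$$
This also holds during the $K$ steps before $t_1$, so $\Delta_{t_1}=\varepsilon$. Because $r(\rho^\circ)=1$, we have $|\log r^t|=O(K\Delta_t)$. Summing gives, for every $e\subset C_k$,
$$\sum_{t_1\le t<\tau}|\log\Lambda_e^t|\le\varepsilon+\tilde O(E). \tag{9}$$

We claim that $\theta_t\le\tilde O(N^{-1/4})\log(1+V^t/q^t)$. If $V^t\le q^t$, this follows from $N/V^t=\tilde O(1/N)$. Otherwise it follows from $\theta_t\le N^{-1/4}$. By (8), these logarithms telescope, so
$$E\le\tilde O(N^{-1/4})\Big(\log Q-\log q^\tau+\sum_{t_1\le t<\tau}\log\Lambda_{e_k}^t\Big)\le\tilde O(N^{-1/4})\,(1+E).$$
Thus $E=\varepsilon$, uniformly in $\tau$. By (9), every partial product of the $\Lambda_e^t$ is $1+\varepsilon$.

*The length of the wait.* Let $\bar q_e^t=q_e^t/\prod_{t_1\le t'<t}\Lambda_e^{t'}=(1+\varepsilon)q_e^t$. Then $\bar q_e^{t+1}=\bar q_e^t/(1+V_e^t/q_e^t)$. So $\bar q_e$ is nonincreasing and falls by at most $2V_e^t$ in step $t$.

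Consider $e_k$. Each step with $q^t\ge V^t$ lowers $\bar q$ by at least $V^t/3=\Omega(V_*)$. Each step with $q^t<V^t$ at least halves $\bar q$, which at that time lies in $[1,2N^2]$. Hence
$$t_2-t_1=O(Q/V_*+\log N)=O(Q/V_*).$$
By Lemma 6, during this time $\bar q_e$ falls by $O(Q/K)$ on the other head edges and by $O(Q)$ on the core edges. This proves part 3.

It follows that the only stopping condition that can occur at $t_2$ is $q^{t_2}<N^{5/4}$. Lemma 5 then applies at $t_2$ as well, which gives part 1. Finally, $\bar q_{e_k}$ falls by at least $Q/2$ in total and by at most $2N^2$ per step. This gives part 2. ∎

### 3.5 Releasing the head multiplies every stiffness

**Lemma 9.** *Suppose that an iterate is $k$-settled, that $\sqrt N/4\le q_{e_k}<N^{5/4}$, and that all other stiffnesses inside $C_k$ are at least $N^{5/2}$. Then the next two iterates are $(k+1)$-regular. Together, the two updates multiply every stiffness inside $C_{k+1}$ by $(1+\varepsilon)G$, for a common factor $G$ with $4-o(1)\le G\le\tilde O(1)$.*

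*Proof.* Let $Z_0$ be the direction. The iterate meets all conditions of $(k+1)$-regularity except possibly the upper bound on $q_{e_k}$. The proof of Lemma 4 for $C_{k+1}$ uses that bound in two places: to discard the message from $w_k$, and to compute $z_{w_k}$. We treat both directly.

By (5), the message from $w_k$ is
$$\big(\beta Y_k+O(\sqrt N),\ (1+o(1))\,\beta s_k\big),\qquad \beta=\lambda_{w_k}a_k\le N .$$
Here we used $\rho_{e_k}=1-o(1)$. So the proof of Lemma 4 goes through with $W=\beta Y_k+\sum_{j>k}a_jY_j$, and with $o(1)$ in place of $\varepsilon$ in part 2. In (7), $\beta$ is added to the sum, which preserves both the order and the lower bound $\gamma$. We obtain a direction $Z_1=\hat W$ and a scale factor $r_1$ with $r_1\langle Z_0,Z_1\rangle=1+o(1)$.

For $w_k$ we use Lemma 6. Its leaf edges receive correlation $1/2+o(1)$. Since $1/d_{e_k}\le2N^{5/4}$, Lemma 1 gives
$$q'_{e_k}\le\frac{2r_{w_k}^2}{d^2V}+\frac{2h^2}V=\tilde O(\sqrt N)\le N^{2/3}.$$
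Each stiffness inside $C_{k+1}$ is multiplied by $(1+\varepsilon)r_1^2$, because $V_e/q_e=\varepsilon$. The new iterate is therefore $(k+1)$-regular.

Lemma 4 applies to the second update as stated. It gives a direction $Z_2$ and a factor $r_2$ with $r_2\langle Z_1,Z_2\rangle=1+\varepsilon$.

The unit vector $Z_2$ is a nonnegative combination of the $Y_j$ with $j>k$. Each of these has inner product at most $6\gamma$ with $Z_0$, so $\langle Z_0,Z_2\rangle=o(1)$. By Bessel's inequality,
$$2\langle Z_0,Z_1\rangle\langle Z_1,Z_2\rangle\le\langle Z_0,Z_1\rangle^2+\langle Z_1,Z_2\rangle^2\le1+o(1).$$
Hence $G=(r_1r_2)^2\ge4-o(1)$. The upper bound follows from $r_1,r_2\le2/\gamma$. ∎

### 3.6 Concluding the proof of Theorem 1

We show by induction that, for each $k\le\sqrt K$, EM reaches a $k$-regular iterate with
$$Q_k\le q_{e_j}\le5Q_k\quad(j\ge k),\qquad q_e\ge KQ_k\quad(e\text{ a core edge}), \tag{10}$$
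where $Q_k\ge3^{k-1}N^3$ and $\log Q_k=O(kK^2\log K)$. Lemma 3 gives the case $k=1$. Stage $k$ starts at such an iterate and has three phases.

1. Run $K^2$ updates. By Lemma 4, the iterates remain $k$-regular. Up to a factor $1+\varepsilon$, all stiffnesses in $C_k$ are multiplied by a common factor between $1-\varepsilon$ and $(2/\gamma)^{2K^2}$.
2. Apply Lemma 8. This phase lasts at least $Q_k/(8N^2)$ iterations.
3. Apply Lemma 9, which yields a $(k+1)$-regular iterate.

Over the whole stage, each stiffness inside $C_{k+1}$ is multiplied by $G_k(1+O(1/K))$. The common factor satisfies $G_k\ge4-o(1)$ and $\log G_k=O(K^2\log K)$. Over $\sqrt K$ stages, the ratios between these stiffnesses change by only $1+O(K^{-1/2})$. The slack in Lemma 3 therefore preserves (10), which completes the induction.

Stage $\sqrt K$ lasts at least $2^{\sqrt K}$ iterations. Since $n=K^{O_\alpha(1)}$, this is at least $2^{n^c}$ for some $c=c(\alpha)>0$.

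Every iterate from time $1$ to the end of this stage satisfies (R3) for some $k\le\sqrt K+1$. The Gram matrix of the $Y_j$ has norm at most $1+K\gamma$, so $\sum_{j\ge k}s_j^2\le2$ and $s_K=O(K^{-1/2})$. Thus all leaf edges at $w_K$ have correlation at most $0.01$. The same is true at time $0$ if $\alpha_0\le0.005$. This proves the bound on the parameter error.

Two leaves of $w_K$ have true correlation $1/4$. Under $\mu^t$ they have correlation at most $10^{-4}$ and variances $1+o(1)$. The KL divergence of these bivariate marginals is at least $\frac12\log\frac{16}{15}-10^{-4}-o(1)>0.03$. The data-processing inequality completes the proof. ∎

## A Deferred proofs

### A.1 Collapsing a stiff cluster: proof of Lemma 2

Let $\Sigma$ be the covariance of the model on $C$. Its entries lie in $[1-D,1]$. With $U=\mathrm{diag}(u^v)$, we have $\Gamma=(I+\Sigma U)^{-1}\Sigma$ and $m_v=\sum_w\Gamma_{vw}H^w$. Replacing $\Sigma$ by $\Sigma_0=\mathbf 1\mathbf 1^\top$ gives $\Gamma_0=\mathbf 1\mathbf 1^\top/(1+u)$, and
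$$\Gamma-\Gamma_0=(I+\Sigma U)^{-1}(\Sigma-\Sigma_0)(I+U\Sigma_0)^{-1}=(I-\Gamma U)(\Sigma-\Sigma_0)(I-U\Gamma_0).$$
The entries of $\Gamma$ are nonnegative by (2), and $\Gamma U\Sigma=\Sigma-\Gamma$. Hence the row sums of $\Gamma U$ are at most $1/(1-D)\le2$. The column sums of $U\Gamma_0$ are at most $1$. Each entry of $\Gamma-\Gamma_0$ is therefore at most $3\cdot D\cdot2$ in absolute value. Both claims follow. ∎

### A.2 The first update: proof of Lemma 3

Root the tree at $o$. We first assume that $\rho^0\equiv\alpha$ and $x_i=y_i$, and remove these assumptions at the end.

*Upward in an amplifier.* A node $v$ other than the root of the amplifier has $u_v\le(B+b)q=O(\delta)$, so $\lambda_v=(1+O(\delta))\alpha$. For $v$ at height $j$, let $\psi_j=\langle H_v,y_v\rangle$ and let $B_j$ be its number of leaves. Then
$$\psi_0=\tfrac12Bf(\alpha)\ge\tfrac12\delta^{-2},\qquad \psi_j=\tfrac12B_jf(\alpha)+(1+O(\delta))\frac{\psi_{j-1}}{2\delta}.$$
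Consequently $2\psi_{j-1}\le\psi_j\le\psi_{j-1}/\delta$. For $j=M$, the upper bound uses $2^{M-1}\ge N$.

The messages from the children of $v$ are independent given $y_v$. If the latent children satisfy $\|H_w\|\le2\psi_{j-1}$, it follows that $\mathrm{Var}(H_v\mid y_v)\le(4/B_j+16/b)\psi_j^2$. By induction,
$$H_v=\psi_j\,(y_v+O(\delta^2)).$$
The two roots have $\lambda_{o_i}=\Theta_\alpha(1/N)$.

*Upward in a leg.* A head sends a field of norm $O_\alpha(1)$ and a precision $(1-O_\alpha(1/N))q$. Each interior node has $u_v\le2q$, $\lambda_v\in[\alpha/2,\alpha]$ and $\|H_v\|=O_\alpha(1)$. The products of the $\lambda_v$ over the interior nodes of different legs agree within a factor $1+o(1)$.

Let $Z$ be the unit vector along $\lambda_{o_1}H_{o_1}+\lambda_{o_2}H_{o_2}$. Since $u_o\le K$,
$$z_o=RZ+O_\alpha(K),\qquad \Omega_\alpha\big(2^M/(KN)\big)\le R\le\psi_M,\qquad Z=\frac{y_{o_1}+y_{o_2}}{\sqrt{5/2}}+O(\delta).$$

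*Downward in an amplifier.* We claim that $\hat z_v=y_v+O(\delta)$ and $\|z_v\|\le2\psi_j$ at height $j$. At the roots this follows from (2), because $\alpha\|z_o\|\le2\alpha\psi_M$. Lower down, the parent contributes at most $2\alpha\psi_{j+1}\le2\delta^2\psi_j$ to (2), and the noise contributes at most $1\le2\delta^2\psi_j$. This proves the claim.

All amplifier edges therefore receive correlation $1/2+O(\delta)$. The two edges $oo_i$ receive $\sqrt{5/8}+O(\delta)<0.9$.

*Downward in a leg.* By (2), each core node has $z_v=R_vZ+O_\alpha(K)$, where $R_v$ decreases along the leg. At the last core node of every leg, $R_v=(1+o(1))R_*$ for a common $R_*$. By the choice of $M$, we may take $R_*\ge(\alpha/2)^LR\ge N^3$.

At a head, $(1+du_{w_j})z_{w_j}=\alpha z_p+O(N)$, so $\hat z_{w_j}=Z+O_\alpha(N^{-2})$. Since $Z$ is a combination of amplifier leaves, $\langle Z,Y_j\rangle=2^{-L}\langle Z,y_o\rangle$. This value is the same for all $j$ and is at least $\gamma$, which gives (R3). Side leaves receive correlation at most $1/2+o(1)$.

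*Stiffnesses.* We apply Lemma 1. On $e_j$ we have $u_{w_j}=O(N)$ and $H_{w_j}=\frac12N_jf(\alpha)(Y_j+o(1))$. Thus $h=o(N)$, and
$$q'_{e_j}=(4+o(1))R_*^2/N_j^2 .$$
On a core edge, $h$, $u_v$ and $V$ are $O_\alpha(1)$, so $q'=\Omega_\alpha(R_*^2)$. Since $N\le N_j\le2N$ and $R_*\le2\psi_M=K^{O_\alpha(1)}$, the lemma holds with $Q_1=\min_jq'_{e_j}$.

*General initialization and data.* The map $u\mapsto\rho^2u/(1+du)$ has logarithmic derivative in $[0,1]$, and the tree has depth $O(\log n)$. Changing each initial correlation by at most $(\log n)^{-3}$ therefore changes each $u_v$ and $\lambda_v$ by a factor $1+O_\alpha((\log n)^{-2})$. It changes any product of the $\lambda_v$ along a path by a factor $1+o(1)$.

Each $H_v$ is a nonnegative combination of positively correlated leaves, so it changes by $o(\|H_v\|)$. Replacing the $y_i$ by the $x_i$ changes it by at most a further $n^{-2}\|H_v\|$.

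Define $Z$ using the perturbed coefficients and the true variables $y_i$. The identity for $\langle Z,Y_j\rangle$ remains exact. The formulas for $z_o$ and the other core variables gain a relative error $O(n^{-2})$, which is $O(N^{-2})$. All the conclusions above remain valid. ∎

### A.3 Contraction in the collapsed tree: proof of Lemma 7

Fix $\rho\in\mathcal B_k$. A dot denotes the derivative in a direction $\dot\rho$ with $\|\dot\rho\|_\infty\le1$. For latent nodes $v,w$ of the collapsed tree, put
$$g_v=\sum_{i\text{ leaf of }v}f(\rho_i)x_i,\qquad J_v=1+\sum_{e\ni v}q_e,\qquad P_{vw}=\begin{cases}f(\rho_{vw})/J_v&w\text{ adjacent to }v,\\0&\text{otherwise.}\end{cases}$$
The conditional precision matrix of the latent nodes is $\mathrm{diag}(J)(I-P)$. Their conditional means and covariance therefore satisfy
$$m_v=g_v/J_v+\sum_wP_{vw}m_w,\qquad \Gamma=(I-P)^{-1}\mathrm{diag}(J)^{-1}. \tag{11}$$
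At a leaf, set $g_i=m_i=x_i$.

*Reduction to the fields $g_v$.* Call $\star$ and its latent neighbors *heavy*. The definition of the box gives the following bounds.

- $J_v=\Theta(N)$ at heavy nodes and $J_v=\Theta(B)$ at other latent nodes. In all cases $\dot J_v=O(J_v)$. At $\star$ this uses $\dot q_e=O(\rho_e)$.
- The absolute row sums of $P$ and $\dot P$ are $O(\delta)$. In heavy rows they are $\varepsilon$.
- $\|g_v/J_v\|=\Theta(1)$. The derivative of $g_v/J_v$ is $O(K)$ at $\star$ and $O(1)$ elsewhere.

By (11), all $\|m_v\|$ are $O(1)$. Let $X=\max_{v\ne\star}\|\dot m_v\|$. Differentiating (11) gives
$$X\le O(1)+O(\delta)X+\varepsilon\|\dot m_\star\|,\qquad \|\dot m_\star\|\le O(K)+\varepsilon X .$$
So $X=O(1)$ and $\|\dot m_\star\|=O(K)$. It follows that $m_v-g_v/J_v$ and its derivative are $O(\delta)$, and are $\varepsilon$ at heavy nodes. By (11) and the symmetry of $\Gamma$, both $\Gamma_{vw}$ and $\dot\Gamma_{vw}$ are $O(1/\max\{J_v,J_w\})$.

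In particular, $r^2=\|m_\star\|^2+\Gamma_{\star\star}=\Theta(1)$, and $\log r$ is $O(K)$-Lipschitz. Moreover,
$$F_{vw}=\frac{\langle m_v,m_w\rangle+\Gamma_{vw}}{\sqrt{(\|m_v\|^2+\Gamma_{vv})(\|m_w\|^2+\Gamma_{ww})}}=\langle\hat g_v,\hat g_w\rangle+\eta_{vw},$$
where $\eta_{vw}$ and $\dot\eta_{vw}$ are $O(\delta)$, and are $\varepsilon$ for edges at $\star$.

*Edges away from $\star$.* Let $v$ be anchored, with $B_v$ leaves. By (3), both $g_v$ and $\dot g_v$ lie within $O(\sqrt{B_v})$ of multiples of $y_v$. Also $\|g_v\|=\Theta(B_v)$ and $\|\dot g_v\|=O(B_v)$. Hence $\hat g_v-y_v$ and its derivative are $O(B_v^{-1/2})$. Every edge away from $\star$ thus has $F_e=1/2+O(\delta)$ and $\dot F_e=O(\delta)$.

*Edges at $\star$.* Define $a_j$ by the sum in (4), and let $W=\sum_{j\ge k}a_jY_j$. On the box,
$$a_k=(1+o(1))N_k/3,\qquad \dot a_k=O(N),$$
$$a_j\le(5+o(1))\gamma N_j,\qquad |\dot a_j|\le(1+o(1))N_j/2\qquad(j>k).$$
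By (3), $g_\star=W+\tilde O(\sqrt N)$ and $\dot g_\star=\sum_{j\ge k}\dot a_jY_j+\tilde O(\sqrt N)$. Thus $\hat g_\star=Y_k+O(K\gamma)$.

The derivative of $\hat g_\star$ is the component of $\dot g_\star/\|g_\star\|$ orthogonal to $\hat g_\star$. Since $N_j\le N_k$ for $j>k$, it equals
$$\sum_{j>k}c_jY_j+O(K^2\gamma),\qquad |c_j|\le\tfrac32+o(1).$$
Let $w$ be a neighbor of $\star$, so that $\hat g_w=y_w+\varepsilon$. In the original tree, distinct heads are at distance $2L$. So at most one head $w_j$ with $j>k$ is at distance less than $L$ from $w$, and that distance is at least $1$. Hence $\sum_{j>k}\langle Y_j,y_w\rangle\le\frac12+K2^{-L}$, which gives $|\dot F_{\star w}|\le\frac34+o(1)$. The box is convex, so $F$ is $0.8$-Lipschitz on it.

*The fixed point.* On edges at $\star$ we have $0\le F_{\star w}=\langle\hat W,y_w\rangle+\varepsilon\le\frac12+\varepsilon$. For a leaf of $w_k$, this value is $\frac12+O(K^2\gamma^2)+\varepsilon=\frac12+o(\gamma)$. For a leaf of $w_j$ with $j>k$, it is at most $(8+o(1))\gamma$ by (7). Thus $F$ maps $\mathcal B_k$ into itself, and it has a fixed point $\rho^\circ$ there.

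At $\rho^\circ$, the EM update on the collapsed tree leaves the distribution of the leaves unchanged, so the likelihood does not increase. The gain in likelihood of an EM update is at least the gain in the objective of its M-step [DLR77]. That objective has a unique maximizer, so the whole model is unchanged, including the variance of $\star$. Hence $r(\rho^\circ)=1$. ∎
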